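# A SHORT PROOF AND A CORRECTION OF THE COVERAGE GUARANTEE FOR THE MULTISAMPLE SINGLE REPLICATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multisample single replication procedure of Yan and Lam (2024) gives an upper confidence bound on the optimality gap of a policy in a stagewise independent stochastic program. We give a short, self-contained analysis of its asymptotic coverage, assuming a compact policy set, costs continuous in the policy, a square-integrable envelope, and proportionally growing samples. The published coverage theorem turns out to be false as stated, for every horizon of at least two stages and every confidence level above one half. We prove its conclusion outside a degenerate case that cannot occur with a single sample. We also prove it with no exception when the bound is increased by any $\varepsilon_n$ with $n\varepsilon_n\to\infty$, where $n$ is the total sample size, and we show that no fixed multiple of $1/n$ suffices for all problems. The coverage proof needs only the classical i.i.d. limit theorems.

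## 1 INTRODUCTION

A policy for a multistage stochastic program is judged by its optimality gap, the amount by which its expected cost exceeds the best attainable one. When the distributions are known only through data, the gap has to be bounded statistically. With one i.i.d. sample, this can be done by batching (Mak, Morton, and Wood 1999), by bagging (Lam and Qian 2018), or by the single replication procedure (SRP) of Bayraksan and Morton (2006). With a separate sample for each stage, the empirical cost becomes a multisample U-statistic, a structure that Zhang, Ye, and Haskell (2020) use for inventory control. Yan and Lam (2024) extend SRP to this setting. Their Theorem 7 states that the resulting *multisample single replication procedure* (MSRP) attains at least its nominal coverage asymptotically.

In this paper, we look for the most direct route to that guarantee. The only earlier argument we know is that of Yan and Lam. It starts from multi-index strong laws for U- and V-statistics (Gut 1976; Sen 1977), makes them uniform over policies, and expands the variance estimator as a V-process of higher order. It then examines the almost sure limit points of the empirical solutions, and refers to the multisample central limit theorem (CLT) and the argument of Bayraksan and Morton for the conclusion.

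Our simplification is to work with the square root of the variance estimator, which is a *seminorm* of the kernel and never has to be expanded. One use of the triangle inequality reduces it to ordinary sample variances, and a second makes its convergence uniform over policies. Convergence in probability is enough throughout. The multi-index strong laws, the higher-order V-process and the analysis of limit points all disappear, together with the logarithmic factor in the moment assumption. The CLT we need comes from the same short computation that treats the variance.

The published statement itself needs a correction. With one sample, a cost difference of zero asymptotic variance is constant, and coverage is then automatic. With several samples it can still be random, and the theorem can fail. More precisely, assuming compactness, continuity, a square-integrable envelope and proportional sample sizes, we show the following.

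- MSRP is asymptotically valid if the cost difference between the candidate and each optimal policy has positive asymptotic variance, or if one such difference is constant (Theorem 3(a)).
- Without either condition, MSRP is asymptotically valid after adding any $\varepsilon_n$ with $n\varepsilon_n\to\infty$, such as $(\log n)/n$ (Theorem 3(b)).
- For each horizon of at least two stages and each confidence level above one half, some problem satisfies all the published hypotheses and violates the published conclusion. Adding $C/n$, for a constant $C$ fixed in advance, does not repair the statement (Proposition 4).

Several ingredients are classical. Lemma 1 uses the projection and pair counting of Hoeffding (1948), and its CLT goes back to Lehmann (1951) and Dwass (1956). The variance estimator is of the kind studied by Sen (1960), and splitting such an estimator into a linear part and a remainder is familiar from jackknife theory (see, e.g., Juergens 2025). Lemma 2 is a finite covering argument in the manner of Wald (1949). The comparison with an optimal policy of least variance is the idea of Bayraksan and Morton (2006), and small additive terms appear in Bayraksan and Morton (2011). Nonstandard limits under degeneracy are known for Wald tests (Drton and Xiao 2016) and for multiway clustered data (Menzel 2021).

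Section 2 sets out the problem. Section 3 treats a single kernel, Section 4 gives uniform consistency, and Section 5 proves the coverage theorem. Section 6 contains the counterexamples and is not used in that proof.

## 2 THE MULTISTAGE PROBLEM

Let $\xi=(\xi^{(1)},\ldots,\xi^{(c)})$ have independent components, one for each stage. A policy $\theta\in\Theta$ has cost $h(\theta;\xi)$ and expected cost $\mu(\theta):=\mathbb E h(\theta;\xi)$. Write $\Theta^*$ for the set of minimizers of $\mu$. We fix a candidate $\hat\theta\in\Theta$ and wish to bound its gap
$$G:=\mu(\hat\theta)-\min_{\theta\in\Theta}\mu(\theta).$$

For stage $k$ we observe $N_k$ copies $\xi^{(k)}_1,\ldots,\xi^{(k)}_{N_k}$ of $\xi^{(k)}$, and all observations are independent. Put $\mathbf N=(N_1,\ldots,N_c)$ and $n=\sum_kN_k$. Each index vector $\mathbf i=(i_1,\ldots,i_c)$ gives a scenario $\xi_{\mathbf i}=(\xi^{(1)}_{i_1},\ldots,\xi^{(c)}_{i_c})$. The *multisample average approximation* minimizes
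$$\mu_{\mathbf N}(\theta):=\frac1{N_1\cdots N_c}\sum_{\mathbf i}h(\theta;\xi_{\mathbf i}),$$
and $\theta_{\mathbf N}$ denotes any measurable choice of minimizer.

**Assumption 1** As $n\to\infty$, $N_k/n\to\gamma_k>0$ for each $k$.

**Assumption 2** The policy set $(\Theta,\rho)$ is a compact metric space. The cost $h(\theta;x)$ is continuous in $\theta$ and measurable in $x$, and $\sup_\theta|h(\theta;x)|\le H(x)$ with $\mathbb EH(\xi)^2<\infty$.

These are implied by the hypotheses of Theorem 7 in Yan and Lam (2024), which require the stronger moment condition $\mathbb E[H^2(\log^+H^2)^{c-1}]<\infty$. We consider only $n$ large enough that every $N_k\ge1$, and fix a constant $K\ge1$ with $\sum_k n/N_k\le K$ for all such $n$.

## 3 MULTISAMPLE U-STATISTICS

### 3.1 Two Seminorms

A *kernel* is a function $g$ with $\|g\|^2:=\mathbb Eg(\xi)^2<\infty$. We abbreviate $\mathbb Eg(\xi)$ to $\mathbb Eg$. Let $Ug$ be the average of $g(\xi_{\mathbf i})$ over all $\mathbf i$, and let $U_{k,j}g$ be the average over those $\mathbf i$ with $i_k=j$. With $g_k(x):=\mathbb E[g(\xi)\mid\xi^{(k)}=x]-\mathbb Eg$, define
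$$\hat\sigma(g)^2:=\sum_{k=1}^c\frac n{N_k}\cdot\frac1{N_k}\sum_{j=1}^{N_k}(U_{k,j}g-Ug)^2,\qquad \sigma(g)^2:=\sum_{k=1}^c\frac{\mathbb Eg_k(\xi^{(k)})^2}{\gamma_k}.$$

Each of $\hat\sigma(g)$ and $\sigma(g)$ is a Hilbert norm of an expression linear in $g$, so both are seminorms. Since a variance is at most the second moment, Jensen's inequality gives
$$\hat\sigma(g)^2\le\sum_{k=1}^c\frac n{N_k}\cdot\frac1{N_k}\sum_{j=1}^{N_k}(U_{k,j}g)^2\le K\,U(g^2),\qquad \sigma(g)^2\le K\|g\|^2.\tag{1}$$

### 3.2 Asymptotics for a Fixed Kernel

**Lemma 1** (Fixed Kernel) Under Assumption 1, every kernel $g$ satisfies:

(a) $\sqrt n\,(Ug-\mathbb Eg)\xrightarrow{d}\mathcal N(0,\sigma(g)^2)$;

(b) $\hat\sigma(g)\xrightarrow{\mathbb P}\sigma(g)$;

(c) if $\sigma(g)=0$, then $\mathbb E(Ug-\mathbb Eg)^2=O(n^{-2})$.

*Proof.* Write $g=\ell+r$, where $\ell(x):=\mathbb Eg+\sum_kg_k(x^{(k)})$. Let $\bar g_k$ be the mean of $g_k$ over the $k$-th sample. Then
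$$U\ell-\mathbb Eg=\sum_k\bar g_k,\qquad U_{k,j}\ell-U\ell=g_k(\xi_j^{(k)})-\bar g_k.$$
Thus $U\ell-\mathbb Eg$ is a sum of independent sample means, and $\hat\sigma(\ell)^2$ is a weighted sum of ordinary sample variances. The i.i.d. CLT and law of large numbers give
$$\sqrt n\,(U\ell-\mathbb Eg)\xrightarrow{d}\mathcal N(0,\sigma(g)^2),\qquad\hat\sigma(\ell)\xrightarrow{\mathbb P}\sigma(g).$$

The remainder satisfies $\mathbb E[r(\xi)\mid\xi^{(k)}]=0$ for every $k$. If $\mathbf i$ and $\mathbf i'$ agree in at most one coordinate, conditioning on their shared observation, if any, gives $\mathbb E[r(\xi_{\mathbf i})r(\xi_{\mathbf i'})]=0$. For every other pair this expectation is at most $\|r\|^2$.

Among all pairs, the fraction agreeing in two or more coordinates is at most $\sum_{k<l}(N_kN_l)^{-1}\le K^2/n^2$. Among pairs with $i_k=i'_k=j$, it is at most $\sum_{l\ne k}N_l^{-1}\le K/n$. Hence
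$$\mathbb E(Ur)^2\le K^2\|r\|^2/n^2,\qquad\mathbb E(U_{k,j}r)^2\le K\|r\|^2/n.$$

The first bound gives (a). It also gives (c), since $\sigma(g)=0$ implies $U\ell=\mathbb Eg$ almost surely. The second bound and (1) give $\mathbb E\hat\sigma(r)^2\le K^2\|r\|^2/n$, so (b) follows from $|\hat\sigma(g)-\hat\sigma(\ell)|\le\hat\sigma(r)$. □

## 4 UNIFORM CONSISTENCY AND VARIANCE ESTIMATION

We apply Lemma 1 to the cost differences $f_\theta(x):=h(\hat\theta;x)-h(\theta;x)$. The mean and the standard deviation are handled by the same argument.

**Lemma 2** (Uniform Consistency) Under Assumptions 1 and 2, $\mathbb Ef_\theta$ and $\sigma(f_\theta)$ are continuous in $\theta$, and
$$\sup_{\theta\in\Theta}|Uf_\theta-\mathbb Ef_\theta|\xrightarrow{\mathbb P}0,\qquad\sup_{\theta\in\Theta}|\hat\sigma(f_\theta)-\sigma(f_\theta)|\xrightarrow{\mathbb P}0.$$

*Proof.* Let $w_\delta(x):=\sup_{\rho(\theta,\theta')<\delta}|f_\theta(x)-f_{\theta'}(x)|$. This is measurable, since the supremum can be taken over a countable dense set. We have $w_\delta\le2H$, and $w_\delta(x)\to0$ as $\delta\to0$ by uniform continuity on $\Theta$. Dominated convergence gives $\|w_\delta\|\to0$.

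Let $(\hat T,T)$ be either $(U,\mathbb E)$ or $(\hat\sigma,\sigma)$. If $\rho(\theta,\theta')<\delta$, then
$$|\hat T(f_\theta)-\hat T(f_{\theta'})|\le\sqrt{K\,U(w_\delta^2)},\qquad|T(f_\theta)-T(f_{\theta'})|\le\sqrt K\,\|w_\delta\|.$$
For the first pair this follows from Jensen's inequality, and for the second from the triangle inequality and (1). Continuity follows. Taking a finite $\delta$-net $\Theta_\delta$, we also get
$$\sup_{\theta\in\Theta}|\hat T(f_\theta)-T(f_\theta)|\le\max_{\theta\in\Theta_\delta}|\hat T(f_\theta)-T(f_\theta)|+\sqrt{K\,U(w_\delta^2)}+\sqrt K\,\|w_\delta\|.$$
The maximum tends to zero in probability by Lemma 1. Since $\mathbb E\,U(w_\delta^2)=\|w_\delta\|^2$, the other two terms have total expectation at most $2\sqrt K\|w_\delta\|$ for every $n$. Apply Markov's inequality to them, let $n\to\infty$, and then let $\delta\to0$. □

## 5 COVERAGE OF THE MULTISAMPLE SINGLE REPLICATION PROCEDURE

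Fix $\alpha\in(0,\frac12)$ and put $z:=\Phi^{-1}(1-\alpha)>0$, where $\Phi$ is the standard normal distribution function. In our notation, MSRP (Algorithm 1 of Yan and Lam 2024) returns
$$B_{\mathbf N}:=Uf_{\theta_{\mathbf N}}+\frac z{\sqrt n}\,\hat\sigma(f_{\theta_{\mathbf N}}),$$
and their Theorem 7 asserts that
$$\liminf_{n\to\infty}\mathbb P(G\le B_{\mathbf N})\ge1-\alpha.\tag{2}$$
By Lemma 2, $\Theta^*$ is nonempty and compact, and $\sigma_*:=\min_{\theta\in\Theta^*}\sigma(f_\theta)$ is attained.

**Theorem 3** (Asymptotic Coverage) Let Assumptions 1 and 2 hold, and let $\alpha\in(0,\frac12)$.

(a) If $\sigma_*>0$, or if $f_\theta(\xi)$ is almost surely constant for some $\theta\in\Theta^*$, then (2) holds.

(b) With no further condition, every deterministic sequence $\varepsilon_n>0$ with $n\varepsilon_n\to\infty$ satisfies
$$\liminf_{n\to\infty}\mathbb P(G\le B_{\mathbf N}+\varepsilon_n)\ge1-\alpha.$$

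*Proof.* The policy $\theta_{\mathbf N}$ maximizes $Uf_\theta$. So for any $g=f_{\theta^*}$ with $\theta^*\in\Theta^*$,
$$\mathbb Eg=G,\qquad B_{\mathbf N}\ge Uf_{\theta_{\mathbf N}}\ge Ug.\tag{3}$$
If some such $g$ is almost surely constant, then $B_{\mathbf N}\ge G$ almost surely, and both claims hold. Otherwise, choose $\theta^*$ with $\sigma(g)=\sigma_*$.

Suppose $\sigma_*>0$, and fix $t\in(0,\sigma_*)$. The compact set $D:=\{\theta:\sigma(f_\theta)\le t\}$ is disjoint from $\Theta^*$, so there is an $\eta>0$ with $\mathbb Ef_\theta\le G-\eta$ on $D$. By Lemma 2, with probability tending to one, $Uf_\theta<Ug$ for all $\theta\in D$, and then $\theta_{\mathbf N}\notin D$. A second use of Lemma 2 gives $\hat\sigma(f_{\theta_{\mathbf N}})\ge t-o_{\mathbb P}(1)$. Therefore
$$\sqrt n\,(B_{\mathbf N}-G)\ge\sqrt n\,(Ug-\mathbb Eg)+zt-o_{\mathbb P}(1).$$
Lemma 1(a) yields $\liminf\mathbb P(G\le B_{\mathbf N})\ge\Phi(zt/\sigma_*)$. Letting $t\uparrow\sigma_*$ proves (2), and hence both claims.

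It remains to prove (b) when $\sigma_*=0$. By (3), Chebyshev's inequality and Lemma 1(c),
$$\mathbb P(G>B_{\mathbf N}+\varepsilon_n)\le\mathbb P(|Ug-\mathbb Eg|>\varepsilon_n)=O\big((n\varepsilon_n)^{-2}\big)\to0.\qquad\square$$

Part (a) always applies if $\hat\theta$ is optimal, since $f_{\hat\theta}=0$. It also always applies if the cost is a sum of functions of the individual $\xi^{(k)}$, since $\sigma(f_\theta)=0$ then forces $f_\theta(\xi)$ to be constant. In particular, it covers every problem with $c=1$ that satisfies Assumption 2.

## 6 UNDERCOVERAGE IN THE DEGENERATE CASE

We now show that the condition in Theorem 3(a) cannot be dropped. In both constructions the costs are bounded, so the moment condition of Yan and Lam holds. Observations are added to the stages in rotation, so $\gamma_k=1/c$. To refute (2), it is enough to consider a subsequence of the sample sizes $\mathbf N=(m,\ldots,m)$. Below, $Z_1,Z_2,\ldots$ are independent standard normal variables.

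### 6.1 An Example with Two Policies

**Example 1** (Pairwise Interactions) Let each $\xi^{(k)}$ be uniform on $\{-1,1\}$. Take $\alpha=0.05$, $\Theta=\{0,1\}$, $\hat\theta=1$, and
$$h(0;x)=0,\qquad h(1;x)=1+\sum_{k<l}x^{(k)}x^{(l)}.$$
Then $G=1$, and $\theta_{\mathbf N}=0$ with probability tending to one. In terms of the sample means $\bar\xi_k$,
$$Uf_0=1+\sum_{k<l}\bar\xi_k\bar\xi_l,\qquad\frac{\hat\sigma(f_0)^2}n=\frac1m\sum_k(1-\bar\xi_k^2)\Big(\sum_{l\ne k}\bar\xi_l\Big)^2.$$
Put $W=c^{-1/2}\sum_{k\le c}Z_k$ and $R=c^{-1}\sum_{k\le c}Z_k^2$. As $m\to\infty$, the CLT gives
$$\frac mc(B_{\mathbf N}-G)\xrightarrow{d}L_c:=\frac{W^2-R}2+z\sqrt{\Big(1-\frac2c\Big)W^2+\frac Rc}.$$
As $c\to\infty$, $L_c$ converges in distribution to $(Z_1^2-1)/2+z|Z_1|$. Since $z<1.65$, this limit is negative when $|Z_1|\le1/4$, which has probability greater than $0.197$. Hence $\mathbb P(L_c<0)>0.19$ for every sufficiently large fixed $c$. For such $c$, the nominal 95% bound has $\liminf\mathbb P(G\le B_{\mathbf N})<0.81$.

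### 6.2 Two or More Stages and Any Confidence Level

The next construction uses policies that fit the sample so closely that the estimated variance is exactly zero.

**Proposition 4** (Failure of Coverage) Let $c\ge2$, $\alpha\in(0,\frac12)$ and $C\ge0$. There is a problem satisfying Assumptions 1 and 2, with bounded cost, $\Theta\subset\mathbb R$ and a unique optimal policy, such that
$$\liminf_{n\to\infty}\mathbb P(G\le B_{\mathbf N}+C/n)<1-\alpha$$
for every choice of the minimizers $\theta_{\mathbf N}$. For $C=0$, the left side can be made at most $1/2$.

*Proof.* Let each $\xi^{(k)}$ be uniform on $[-1,1)$. The costs will depend only on the first two coordinates, written $x$ and $y$. Put $s(x)=1$ for $x\ge0$ and $s(x)=-1$ otherwise.

*The policies.* Call the integers $m_1=16$ and $m_{j+1}=m_j^{16}$ *levels*. At level $m$, divide $[-1,1)$ into $2m^3$ equal half-open cells. These partitions are nested, and $s$ is constant on each cell.

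A policy of level $m$ is a pair $(I,J)$ of sets, each a union of $m$ distinct cells, such that the averages $a$ of $s$ over $I$ and $b$ of $s$ over $J$ satisfy $|a|,|b|\le m^{-1/4}$. Its cost is
$$h(I,J;x,y):=b\,(s(x)-a)+a\,(s(y)-b)+3m^{-1/4}\big(\mathbb 1\{x\notin I\}+\mathbb 1\{y\notin J\}\big)-m^{-2}.$$
The first two terms are each at most $2m^{-1/4}$ in absolute value, so
$$|h(I,J;x,y)|\le11m^{-1/4},\qquad h(I,J;x,y)\ge m^{-1/4}\big(1-3\cdot\mathbb 1\{x\in I\}-3\cdot\mathbb 1\{y\in J\}\big).\tag{4}$$

Each level has finitely many policies. Label them $1,\frac12,\frac13,\ldots$ in order of level. Add the policy $0$ with cost zero, and the candidate $\hat\theta=-1$ with cost $1+s(x)s(y)$. The resulting set $\Theta\subset\mathbb R$ is compact. By the first bound in (4), the cost is bounded and is continuous at $0$, the only accumulation point of $\Theta$.

At level $m$, the sets $I$ and $J$ each have probability $1/(2m^2)$, so the second bound in (4) gives $\mu(I,J)>0$. Thus $\Theta^*=\{0\}$ and $G=1$.

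*The empirical minimizer.* Let the common sample size $m$ tend to infinity through the levels. With probability tending to one, each of the first two samples has these properties:

(i) its observations lie in distinct cells of level $m$;

(ii) its average sign is at most $m^{-1/4}$ in absolute value;

(iii) every cell of a lower level has empirical frequency at most twice its probability.

Indeed, for one sample, (i) fails with probability at most $1/m$ by a union bound, and (ii) fails with probability at most $m^{-1/2}$ by Chebyshev's inequality. By nesting, it suffices to check (iii) on the $M=2m^{3/16}$ cells of the preceding level. Chebyshev's inequality and a union bound give a failure probability of at most $M^2/m\to0$.

Assume (i)–(iii). The occupied cells then form a policy $(I^*,J^*)$ of level $m$, whose averages $a^*,b^*$ are the average signs of the two samples. Its empirical cost is $-m^{-2}$. Every other policy has a larger empirical cost:

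- The policies $0$ and $\hat\theta$ have nonnegative costs.
- At a level $l<m$, (iii) and (4) give $\mu_{\mathbf N}(I,J)\ge l^{-1/4}(1-6l^{-2})>0$.
- At a level $l>m$, (4) gives $\mu_{\mathbf N}(I,J)\ge-5l^{-1/4}\ge-5m^{-4}>-m^{-2}$.
- At level $m$, let $p$ and $q$ be the fractions of the two samples lying outside $I$ and $J$, respectively. The sets $I$ and $I^*$ share $m(1-p)$ cells, so $|a-a^*|\le2p$, and likewise $|b-b^*|\le2q$. Therefore
$$\mu_{\mathbf N}(I,J)=b(a^*-a)+a(b^*-b)+3m^{-1/4}(p+q)-m^{-2}\ge m^{-1/4}(p+q)-m^{-2}.$$
This exceeds $-m^{-2}$ unless $(I,J)=(I^*,J^*)$.

Hence $\theta_{\mathbf N}=(I^*,J^*)$.

*The confidence bound.* At every sampled pair $(x,y)$,
$$f_{\theta_{\mathbf N}}(x,y)=1+a^*b^*+m^{-2}+(s(x)-a^*)(s(y)-b^*).$$
The last term averages to zero over either sample. So all the averages $U_{k,j}f_{\theta_{\mathbf N}}$ equal $1+a^*b^*+m^{-2}$, and $\hat\sigma(f_{\theta_{\mathbf N}})=0$. Thus $m(B_{\mathbf N}-G)=ma^*b^*+1/m$ with probability tending to one, and the CLT gives
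$$m(B_{\mathbf N}-G)\xrightarrow{d}Z_1Z_2.$$
The limit is symmetric and has no atoms, so the coverage tends to $1/2$ along the levels. This settles the case $C=0$.

For $C>0$, multiply all costs by $\lambda>0$. Since $n=cm$, the probability $\mathbb P(G\le B_{\mathbf N}+C/n)$ then tends along the levels to $\mathbb P(\lambda Z_1Z_2+C/c\ge0)$. This is less than $1-\alpha$ when $\lambda$ is large. □

## REFERENCES

Bayraksan, G. and D. P. Morton. 2006. "Assessing solution quality in stochastic programs". *Mathematical Programming* 108:495–514.

Bayraksan, G. and D. P. Morton. 2011. "A sequential sampling procedure for stochastic programming". *Operations Research* 59(4):898–913.

Drton, M. and H. Xiao. 2016. "Wald tests of singular hypotheses". *Bernoulli* 22(1):38–59.

Dwass, M. 1956. "The large-sample power of rank order tests in the two-sample problem". *The Annals of Mathematical Statistics* 27:352–374.

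Gut, A. 1976. "Convergence of reversed martingales with multidimensional indices". *Duke Mathematical Journal* 43(2).

Hoeffding, W. 1948. "A class of statistics with asymptotically normal distribution". *The Annals of Mathematical Statistics* 19(3):293–325.

Juergens, J. R. 2025. "Jackknife variance estimation for Hájek-dominated generalized U-statistics". *arXiv preprint arXiv:2509.12356*.

Lam, H. and H. Qian. 2018. "Bounding optimality gap in stochastic optimization via bagging: Statistical efficiency and stability". *arXiv preprint arXiv:1810.02905*.

Lehmann, E. L. 1951. "Consistency and unbiasedness of certain nonparametric tests". *The Annals of Mathematical Statistics* 22:165–179.

Mak, W.-K., D. P. Morton, and R. K. Wood. 1999. "Monte Carlo bounding techniques for determining solution quality in stochastic programs". *Operations Research Letters* 24(1–2):47–56.

Menzel, K. 2021. "Bootstrap with cluster-dependence in two or more dimensions". *Econometrica* 89(5):2143–2188.

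Sen, P. K. 1960. "On some convergence properties of U-statistics". *Calcutta Statistical Association Bulletin* 10:1–18.

Sen, P. K. 1977. "Almost sure convergence of generalized U-statistics". *The Annals of Probability* 5:287–290.

Wald, A. 1949. "Note on the consistency of the maximum likelihood estimate". *The Annals of Mathematical Statistics* 20(4):595–601.

Yan, Y. and H. Lam. 2024. "Data-driven solutions and uncertainty quantification for multistage stochastic optimization". In *Proceedings of the 2024 Winter Simulation Conference*.

Zhang, X., Z. Ye, and W. B. Haskell. 2020. "Asymptotic analysis for data-driven inventory policies". *arXiv preprint arXiv:2008.08275*.
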